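# The Cost of Causality in Coherent Passive Equalization of Minimum Phase Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ugrinovskii and James design passive coherent equalizers by solving a semidefinite program one frequency at a time and interpolating the results. This paper determines how far the value of that program, taken over all frequencies, can lie below the error of the best causal passive equalizer. For square minimum phase channels with $n$ signal modes, the worst-case ratio of the two errors tends to $n^2+1$ as the value of the program tends to zero. It tends to $n^2$ if the channel environment is in the vacuum state. In the same limit, if $n$ is unrestricted and the signal intensities have dynamic range at most $\kappa$, the worst-case ratio is $(\ln\kappa)^2/(4\pi^2)+O(1+\ln\kappa)$. The upper bounds have a nonasymptotic form and are delivered by an explicit weighted zero-forcing equalizer. The lower bounds are derived from a ladder of beamsplitters and cavities, for which the causal problem is solved in closed form.

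## 1 Introduction

The purpose of this paper is to establish how much accuracy a passive coherent equalizer loses because it has to be causal. Such an equalizer is a network of beamsplitters, phase shifters and cavities placed after a linear quantum channel to restore the transmitted field. Ugrinovskii and James [1] posed its design as minimization of the largest eigenvalue of the error power spectrum density (PSD) over all frequencies. We write $\gamma_\circ^2$ for the optimal value.

The numerical method of [1] solves a semidefinite program on a frequency grid and obtains a causal filter by Nevanlinna–Pick interpolation. The program ignores causality, and its value, which approaches a number $\tilde\gamma^2\le\gamma_\circ^2$ as the grid is refined, is guaranteed only on the grid. It is observed in [1] that the error can be considerably larger elsewhere, and optimization over the free parameter of the interpolation is proposed as a remedy. The ratio $\gamma_\circ^2/\tilde\gamma^2$ limits what this or any other remedy can achieve.

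Subsequent work solves the causal problem under a matrix inequality suited to low signal-to-noise ratios [2], and gives sufficient design conditions through a two-disk problem [3]. In [3] the distance from optimality is assessed numerically with a semidefinite program. The earlier paper [4] solves the single mode problem frequency by frequency and leaves causality open. To our knowledge, no a priori bound on $\gamma_\circ^2/\tilde\gamma^2$ has been published. The closest result is classical. Hassibi, Erdogan and Kailath [5] showed that, for square minimum phase channels, a scaled zero-forcing equalizer is $H_\infty$ optimal and causality costs nothing. Our equalizers adapt theirs, but the conclusion for passive quantum filters is different.

Our first result is a performance guarantee. Consider a square minimum phase channel with $n$ signal modes, whose intensities take $r\le n$ distinct values and have dynamic range $\kappa$. Suppose that $\tilde\gamma^2\le2\varepsilon$ with $\varepsilon<1$; the weaker Assumption 2 below suffices. Then the channel inverse, multiplied by a constant diagonal matrix, certifies that
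$$
\gamma_\circ^2\le\Big(1+\frac{K^2}{(1-\varepsilon)^4}\Big)\tilde\gamma^2,\qquad K=\min\Big\{r,\;3+\frac{\ln\kappa}{2\pi}\Big\}.
\tag{1}
$$
Under the same assumptions we obtain a bound that is quadratic in the number of oscillators in the channel.

Our second result is that (1) is essentially the best possible. There are minimum phase channels with arbitrarily small $\tilde\gamma$ for which the ratio approaches $n^2+1$. The coefficient $1/(2\pi)$ and the exponent of $1-\varepsilon$ cannot be reduced either. A ratio approaching $n^2$ already occurs for $n$ beamsplitters and $n-1$ cavities in a vacuum environment. In that channel bright modes leak into dim ones. A noncausal filter can reverse the direction of the leakage, which makes it harmless. A causal filter must instead cancel it, and passivity then forces $n$ times more attenuation.

The paper is organized as follows. Section 2 states the problem. Section 3 proves the upper bounds. Section 4 solves the causal problem for a class of triangular channels, and deduces a minimax property of weighted zero-forcing in a vacuum environment. Section 5 gives the examples and summarizes the results in Theorem 4. Section 6 concludes.

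**Notation.** $X^\dagger$ is the adjoint of a matrix $X$, $\operatorname{Re}X=(X+X^\dagger)/2$, and $\|X\|$ is the spectral norm. A contraction satisfies $\|X\|\le1$. The largest eigenvalue of a Hermitian matrix is $\lambda_{\max}$. A transfer function is *stable* if it is proper and rational with poles in $\operatorname{Re}s<0$. A *stable contraction* also has $H_\infty$ norm at most one. Frequencies range over $\bar{\mathbf R}=\mathbf R\cup\{\pm\infty\}$. We put $z=(s-1)/(s+1)$, the transfer function of a lossless cavity. Stable transfer functions are exactly the rational functions of $z$ without poles in $|z|\le1$.

## 2 The coherent equalization problem and its relaxation

### 2.1 The communication system

We use the model of [1]. A passive channel is a stable square transfer function, unitary on the imaginary axis, with blocks $G_{jk}$, $j,k=1,2$. It maps an $n$-mode signal $u$ and an environment $w$ to an $n$-mode received field $y$ and a lost field. We abbreviate $G=G_{11}$.

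The inputs are uncorrelated thermal fields with intensities $\Sigma_u\ge0$ and $\Sigma_w\ge0$. The environment is in the vacuum state if $\Sigma_w=0$. A channel together with these intensities is called a *system*. After a unitary change of the signal basis,
$$
\Sigma:=\Sigma_u^T=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\qquad\sigma_1\ge\dots\ge\sigma_n\ge0 .
$$
Let $r$ be the number of distinct $\sigma_j$. The *dynamic range* is $\kappa=(1+\sigma_1)/(1+\sigma_n)$, and $K$ is defined in (1).

A passive equalizer is a second system of the same kind, with a vacuum environment. Let $H$ be its block from $y$ to the estimate $\hat u$. The expression in [1, Section 2.4] for the PSD of $\hat u-u$ can be rearranged as
$$
P_e(i\omega,H)=P(HG)+HNH^\dagger,\qquad N=G_{12}\Sigma_w^TG_{12}^\dagger,
\tag{2}
$$
where
$$
P(F)=(I-F)\Sigma(I-F)^\dagger+2\operatorname{Re}(I-F).
$$
The map $P$ is convex for the semidefinite order, and $P(UFU^\dagger)=UP(F)U^\dagger$ for diagonal unitary $U$.

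The block $H$ is a stable contraction. Conversely, every stable $H$ with $\|H\|_\infty<1$ is the $(1,1)$ block of a passive system; see [1, Theorem 1] and [2, Theorem 1]. Multiplying $H$ by a scalar close to one changes (2) uniformly little. Hence the optimal error is
$$
\gamma_\circ^2=\inf_{H\text{ stable contraction}}\ \sup_\omega\ \lambda_{\max}P_e(i\omega,H).
$$

### 2.2 The semidefinite relaxation

The program in [1, Section 5] chooses a separate contraction at each grid frequency. The supremum of its value over all grids is
$$
\tilde\gamma^2=\sup_\omega\ \min_{\|H\|\le1}\ \lambda_{\max}P_e(i\omega,H).
\tag{3}
$$
Every interpolant constructed in [1] is a stable contraction, so its error is at least $\gamma_\circ^2$.

For $\sigma,t\ge0$, let
$$
a(\sigma,t)=\frac{t}{1+\sqrt{1+\sigma t}},\qquad A(t)=\operatorname{diag}\big(a(\sigma_j,t)\big).
$$
The number $a(\sigma,t)$ is the nonnegative root of $\sigma a^2+2a=t$. It is the loss of amplitude that causes error $t$ in a mode of intensity $\sigma$. It increases with $t$ and does not increase with $\sigma$.

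**Lemma 1.** *Let $F=I-E$ be a contraction. Then $\operatorname{Re}E\ge0$ and $P(F)\ge E(I+\Sigma)E^\dagger\ge0$. If also $P(F)\le tI$, then $\operatorname{Re}E\le a(\sigma_n,t)I\le(t/2)I$, and $x^\dagger(\operatorname{Re}E)x\le a(\sigma_j,t)$ for every unit vector $x$ with $\Sigma x=\sigma_jx$.*

*Proof:* The first claims follow from $2\operatorname{Re}E-EE^\dagger=I-FF^\dagger\ge0$. Let $x$ be a unit vector with $\Sigma\ge\sigma xx^\dagger$, and put $b=\operatorname{Re}x^\dagger Ex\ge0$. Then $t\ge\sigma|x^\dagger Ex|^2+2b\ge\sigma b^2+2b$, so $b\le a(\sigma,t)$. We may take $\sigma=\sigma_n$ for every $x$, and $\sigma=\sigma_j$ when $\Sigma x=\sigma_jx$. $\Box$

### 2.3 The formal problem statement

**Assumption 1.** The channel is minimum phase, that is, $G^{-1}$ exists and is stable.

**Assumption 2.** For a given $\varepsilon\in(0,1)$, it holds that $\tilde\gamma^2\le\sigma_n\varepsilon^2+2\varepsilon$.

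Assumption 2 is equivalent to $a(\sigma_n,\tilde\gamma^2)\le\varepsilon$. It holds for some $\varepsilon<1$ exactly when $\tilde\gamma^2$ is below $\sigma_n+2$, the error made by discarding the dimmest mode.

**Remark 1.** As in the classical case [5], Assumption 1 is indispensable. If it fails, then $G(z_0)x=0$ for some $|z_0|\le1$ and some unit vector $x$. For any stable contraction $H$, the harmonic function $\operatorname{Re}x^\dagger HGx$ is then nonpositive somewhere on the unit circle. Lemma 1 gives $\gamma_\circ^2\ge\sigma_n+2$. Yet $\tilde\gamma=0$ for $G=zI$. Proposition 2 will show that Assumption 2 cannot be dropped either when $n\ge2$.

**Problem 1.** Find the smallest constant $\rho$ such that $\gamma_\circ^2\le\rho\tilde\gamma^2$ for all systems in a given class that satisfy Assumptions 1 and 2. We denote this constant by

- $\rho(n,\varepsilon)$ for systems with $n$ signal modes;
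- $\rho_0(n,\varepsilon)$ for those that also have $\Sigma_w=0$;
- $\hat\rho(\kappa,\varepsilon)$ for systems with any number of modes and dynamic range at most $\kappa$.

## 3 Guaranteed performance of weighted zero-forcing equalizers

### 3.1 An inequality for accretive matrices

We need to bound $\operatorname{Re}E$ when $\operatorname{Re}E\ge0$ and $E^\dagger E$ is bounded by a given matrix. This is a finite-dimensional relative of Kato's square root problem [6], whose abstract forms were refuted by Lions [7] and McIntosh [8]. The next lemma limits the loss to a logarithm. Section 5.2 shows that its coefficient $1/\pi$ is optimal.

**Lemma 2.** *Let $D>0$ have condition number $e^\ell$. If $\operatorname{Re}E\ge0$ and $\|ED^{-1}\|\le1$, then*
$$
\operatorname{Re}E\le(2+\ell/\pi)D .
$$

*Proof:* Let $\beta$ be the largest eigenvalue of $M=D^{-1/2}(\operatorname{Re}E)D^{-1/2}\ge0$, with unit eigenvector $x$. Then $M\ge\beta xx^\dagger$. For real $y$, write $x^\dagger D^{iy}x=\hat\mu(y)=\int e^{iy\lambda}d\mu(\lambda)$, where $\mu$ is a probability measure on an interval $J$ of length $\ell$.

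The entire function $\varphi(\zeta)=x^\dagger D^{-\zeta}ED^{\zeta-1}x$ is bounded on the strip $0\le\operatorname{Re}\zeta\le\frac12$, and
$$
|\varphi(iy)|\le1,\qquad\operatorname{Re}\varphi(\tfrac12+iy)=(D^{iy}x)^\dagger M(D^{iy}x)\ge\beta|\hat\mu(y)|^2 .
$$
The function $q(\zeta)=\cos^{-2}\big(\frac\pi2(\zeta-\frac12)\big)$ is analytic and decays exponentially on this strip. It satisfies $q(\frac12+iy)=\operatorname{sech}^2(\pi y/2)$ and $|q(iy)|=2\operatorname{sech}\pi y$. By Cauchy's theorem, $\varphi q$ has the same integral along both edges. Hence
$$
\beta\int_{\mathbf R}|\hat\mu(y)|^2\operatorname{sech}^2\frac{\pi y}2\,dy\le\int_{\mathbf R}2\operatorname{sech}\pi y\,dy=2 .
$$
The probability density $h(\lambda)=\pi^{-1}\operatorname{sech}\lambda$ has Fourier transform $\operatorname{sech}(\pi y/2)$. By Plancherel's theorem, the density $p=\mu*h$ therefore satisfies
$$
\pi\beta\int_{\mathbf R}p^2\le1.
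\tag{4}
$$

Let $\theta_-,\theta_0,\theta_+$ be the masses of $p$ to the left of $J$, on $J$, and to the right of $J$. For $\lambda\ge0$,
$$
\int_\lambda^\infty\operatorname{sech}=\arcsin(\operatorname{sech}\lambda)\le\frac\pi2\operatorname{sech}\lambda .
$$
Thus, to the right of $J$, the tail $Q(\lambda)=\int_\lambda^\infty p$ is at most $\frac\pi2p(\lambda)$. Integrating over that half-line gives $\theta_+^2=2\int pQ\le\pi\int p^2$. The same holds on the left, and $\theta_0^2\le\ell\int_Jp^2$. The Cauchy–Schwarz inequality now yields
$$
1=(\theta_-+\theta_0+\theta_+)^2\le(\ell+2\pi)\int_{\mathbf R}p^2 .
$$
Together with (4), this gives $\beta\le2+\ell/\pi$. $\Box$

**Lemma 3.** *If $F=I-E$ is a contraction and $P(F)\le tI$, then $\operatorname{Re}E\le KA(t)$.*

*Proof:* If $t=0$, then $E=0$ by Lemma 1. Let $t>0$ and $R=\operatorname{Re}E\ge0$.

The bound with $r$ is the standard pinching argument. Decompose $x=x_1+\dots+x_r$ along the eigenspaces of $\Sigma$. By Lemma 1,
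$$
\|R^{1/2}x\|^2\le r\sum_k\|R^{1/2}x_k\|^2\le r\,x^\dagger A(t)x .
$$

For the other bound, put $D=\sqrt t\,(I+\Sigma)^{-1/2}$. Its condition number is $\sqrt\kappa$, and $\|ED^{-1}\|\le1$ by Lemma 1. Lemma 2 gives $R^{1/2}D^{-1}R^{1/2}\le(2+\frac{\ln\kappa}{2\pi})I$. Also $(2/t)R\le I$. Since $1/a(\sigma,t)\le2/t+\sqrt{\sigma/t}$, we have $A(t)^{-1}\le D^{-1}+(2/t)I$. Therefore $R^{1/2}A(t)^{-1}R^{1/2}\le(3+\frac{\ln\kappa}{2\pi})I$, which is equivalent to the required bound. $\Box$

### 3.2 The equalizers

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and put $k=K/(1-\varepsilon)^2$. Then*
$$
H(s)=\big(I+kA(\tilde\gamma^2)\big)^{-1}G(s)^{-1}
$$
*is a stable contraction with the same McMillan degree as $G$, and*
$$
P_e(i\omega,H)\le(1+k^2)\tilde\gamma^2I\qquad\text{for all }\omega .
$$
*If $\Sigma_w=0$, the factor $1+k^2$ can be replaced by $k^2$.*

*Proof:* Stability and the degree follow from Assumption 1. Put $t=\tilde\gamma^2$ and $W=(I+kA(t))^{-1}$. Fix $\omega$, let $H_\omega$ attain the minimum in (3), and set $F=H_\omega G(i\omega)=I-E$. Both terms in (2) are nonnegative, so
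$$
P(F)\le tI,\qquad H_\omega NH_\omega^\dagger\le tI .
$$
By Lemma 1 and Assumption 2, $\operatorname{Re}F\ge(1-\varepsilon)I$. Consequently,
$$
G^\dagger G\ge F^\dagger F\ge(1-\varepsilon)^2I .
\tag{5}
$$
The matrix $L=I-F^\dagger F=2\operatorname{Re}E-E^\dagger E$ satisfies $0\le L\le2KA(t)$ by Lemma 3. Hence
$$
(F^\dagger F)^{-1}=I+L(I-L)^{-1}\le I+\frac{L}{(1-\varepsilon)^2}\le I+2kA(t)\le W^{-2}.
$$
Thus $WF^{-1}$ is a contraction. Since $H(i\omega)=(WF^{-1})H_\omega$, we obtain $\|H(i\omega)\|\le1$ and $HNH^\dagger\le tI$. The latter term vanishes if $\Sigma_w=0$.

Finally, $HG=W$ is diagonal, $0\le I-W\le kA(t)$ and $k\ge1$. Therefore $P(W)\le k^2tI$. $\Box$

The next bound depends on neither the number of modes nor the dynamic range. Its first step is the Kiefer–Wolfowitz argument from optimal design [9].

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the channel has $m$ oscillators, that is, McMillan degree $m$. Then*
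$$
\gamma_\circ^2\le\Big(\frac1{(1-\varepsilon)^2}+\frac{\sigma_n+3}{\sigma_n+1}\cdot\frac{(m+1)^2}{(1-\varepsilon)^4}\Big)\tilde\gamma^2 .
$$
*The first term can be omitted if $\Sigma_w=0$.*

*Proof:* Let $d$ be the characteristic polynomial of a minimal realization, and put $\phi(\omega)=(1,i\omega,\dots,(i\omega)^m)^T/d(i\omega)$. The convex hull of the matrices $\phi(\omega)\phi(\omega)^\dagger$ is compact and contains a positive definite matrix. Let the finite convex combination $M=\sum_lp_l\phi(\omega_l)\phi(\omega_l)^\dagger$ maximize the determinant on this hull.

Differentiating $\ln\det$ from $M$ towards $\phi\phi^\dagger$ gives $\phi^\dagger M^{-1}\phi\le m+1$. That is, $\phi\phi^\dagger\le(m+1)M$ at every frequency. Each entry of $G_{21}(i\omega)x$ is a linear functional of $\phi(\omega)$. Hence $L(\omega)=I-G^\dagger G=G_{21}^\dagger G_{21}$ satisfies
$$
L(\omega)\le(m+1)\sum_lp_lL(\omega_l).
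$$

Put $t=\tilde\gamma^2$. Let $F_l=I-E_l$ be the matrix $F$ of the preceding proof at $\omega_l$, and let $\bar E=\sum_lp_lE_l$. By convexity, $I-\bar E$ is a contraction and $P(I-\bar E)\le tI$. Moreover, $L(\omega_l)\le I-F_l^\dagger F_l\le2\operatorname{Re}E_l$. With $k=(m+1)/(1-\varepsilon)^2$, it follows from (5) that
$$
(G^\dagger G)^{-1}\le I+2k\operatorname{Re}\bar E\le(I+k\bar E)(I+k\bar E)^\dagger .
$$
So $H=WG^{-1}$, with $W=(I+k\bar E)^{-1}$, is a stable contraction. The matrix $W$ is a contraction because $\operatorname{Re}\bar E\ge0$. Lemma 1 gives $\bar E\bar E^\dagger\le t(1+\sigma_n)^{-1}I$, and therefore
$$
P(W)=W\big(k^2\bar E\Sigma\bar E^\dagger+2k\operatorname{Re}\bar E+2k^2\bar E\bar E^\dagger\big)W^\dagger\le k^2t\Big(1+\frac2{1+\sigma_n}\Big)I .
$$
Lastly, $\|WF^{-1}\|\le(1-\varepsilon)^{-1}$ at every frequency by (5), so $HNH^\dagger\le t(1-\varepsilon)^{-2}I$. $\Box$

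## 4 Optimal causal equalization of triangular channels

Let $T$ be an invertible lower triangular contraction, and let $Z=\operatorname{diag}(z,z^2,\dots,z^n)$. Consider the system
$$
G=ZTZ^{-1},\qquad\Sigma_w=0 .
\tag{6}
$$
Both $G$ and $G^{-1}$ are polynomials in $z$, so Assumption 1 holds. A passive channel with this block is obtained from the usual unitary dilation of $T$:
$$
\begin{bmatrix}Z&0\\0&z^nI\end{bmatrix}
\begin{bmatrix}T&(I-TT^\dagger)^{1/2}\\(I-T^\dagger T)^{1/2}&-T^\dagger\end{bmatrix}
\begin{bmatrix}Z^{-1}&0\\0&I\end{bmatrix}.
$$

Define $f_j(t)=\max\{0,1-a(\sigma_j,t)\}$ and $\Lambda(t)=\operatorname{diag}(f_j(t))$. Then $P(\Lambda(t))\le tI$. The matrix $\Lambda(t)$ is continuous and nonincreasing in $t$, and vanishes for $t\ge\sigma_1+2$. The following lemma depends on the ordering $\sigma_1\ge\dots\ge\sigma_n$.

**Lemma 4.** *If $X$ is lower triangular, $t\ge0$ and $P(X)\le tI$, then $X^\dagger X\ge\Lambda(t)^2$.*

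*Proof:* Put $E=I-X$. We may assume $\Sigma>0$: otherwise replace $\Sigma$ by $\Sigma+\eta I$ and $t$ by $t+\eta\|E\|^2$, and let $\eta\downarrow0$.

We may also assume that all $f_j(t)>0$. Indeed, the indices with this property form an initial segment. By triangularity, the corresponding leading block $X'$ satisfies the hypothesis, and $\|Xx\|\ge\|X'x'\|$, where $x'$ is the leading part of $x$.

Put $B=(tI+\Sigma^{-1})^{1/2}$ and $C=\Sigma^{-1/2}$. Completing the square in $P(X)\le tI$ gives $(E+\Sigma^{-1})\Sigma(E+\Sigma^{-1})^\dagger\le B^2$. Hence
$$
E=BYC-\Sigma^{-1},
$$
where $Y$ is a lower triangular contraction. Note that $BC-\Sigma^{-1}=A(t)=I-\Lambda$.

The diagonal entries $f_j(t)\sqrt{1+\sigma_jt}$ of $\Lambda BC^{-1}$ are positive and nonincreasing in $j$. Let $V=(\Lambda BC^{-1})^{1/2}$. Then $V^\zeta YV^{-\zeta}$ is bounded and analytic in $\operatorname{Re}\zeta\ge0$, and it is a contraction on the imaginary axis. The maximum principle gives $\|VYV^{-1}\|\le1$.

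With $S=(\Lambda BC)^{1/2}$ we have $\Lambda BYC=S(VYV^{-1})S$. Therefore
$$
\operatorname{Re}(\Lambda E)\le S^2-\Lambda\Sigma^{-1}=\Lambda-\Lambda^2 ,
$$
that is, $\operatorname{Re}(\Lambda X)\ge\Lambda^2$. It follows that $\|\Lambda x\|^2\le\|\Lambda x\|\,\|Xx\|$ for all $x$. $\Box$

**Theorem 3.** *For the system (6),*
$$
\gamma_\circ^2=\min\{t\ge0:\Lambda(t)^2\le T^\dagger T\},
$$
*and the stable contraction $H=\Lambda(\gamma_\circ^2)G^{-1}$ attains this value. The semidefinite program has the same value on every grid, namely*
$$
\tilde\gamma^2=\min\{\lambda_{\max}P(F):F^\dagger F\le T^\dagger T\}.
$$

*Proof:* On the unit circle,
$$
Z^{-1}P_e(i\omega,H)Z=P\big((Z^{-1}HZ)T\big).
$$
At a fixed frequency, $Z^{-1}HZ$ is an arbitrary contraction. This proves the second formula.

Now let $H$ be a stable contraction with $P_e\le tI$ at all frequencies. Let $\bar H$ be the mean of $Z^{-1}HZ$ over the unit circle. It is a contraction. Its $(i,j)$ entry is the mean of $z^{j-i}H_{ij}(z)$, which vanishes for $j>i$. Thus $X=\bar HT$ is lower triangular, and $P(X)\le tI$ by convexity. Lemma 4 gives $\Lambda(t)^2\le X^\dagger X\le T^\dagger T$.

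Conversely, if $\Lambda(t)^2\le T^\dagger T$, then $\Lambda(t)G^{-1}=Z\Lambda(t)T^{-1}Z^{-1}$ is a stable contraction with error $P(\Lambda(t))\le tI$. $\Box$

Triangular channels are the worst ones in a vacuum environment, in the following exact sense.

**Corollary 1.** *Fix $\Sigma$ and $0\le t<\sigma_n+2$. The supremum of $\gamma_\circ^2$ over all minimum phase channels with $\Sigma_w=0$ and $\tilde\gamma^2\le t$ equals*
$$
\tau_*=\min\{\tau\ge0:\Lambda(\tau)^2\le F^\dagger F\text{ for every contraction }F\text{ with }P(F)\le tI\}.
$$
*The filter $\Lambda(\tau_*)G^{-1}$ is a stable contraction with error at most $\tau_*$ on every such channel.*

*Proof:* For such a channel, the matrix $F=H_\omega G(i\omega)$ gives $\Lambda(\tau_*)^2\le F^\dagger F\le G^\dagger G$ at each frequency. This proves the last claim.

Conversely, a contraction $F$ with $P(F)\le tI$ is invertible by Lemma 1. Factor $F=QT$, with $Q$ unitary and $T$ lower triangular. By Theorem 3, the system (6) has $\tilde\gamma^2\le t$ and $\Lambda(\gamma_\circ^2)^2\le F^\dagger F$. Since $\Lambda$ is nonincreasing, the supremum of $\gamma_\circ^2$ belongs to the set defining $\tau_*$. $\Box$

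## 5 Examples

### 5.1 A ladder of beamsplitters and cavities

Let one vacuum field $b_1=w$ meet the signal modes in the order $1,\dots,n$, passing through a cavity between consecutive beamsplitters:
$$
y_j=c_ju_j-q_jb_j,\qquad b_j'=q_ju_j+c_jb_j,\qquad b_{j+1}=zb_j'\quad(j<n).
$$
Here $c_j,q_j>0$ and $c_j^2+q_j^2=1$. The field $b_n'$ is lost. This channel has $n-1$ cavities and is of the form (6), with
$$
T_{jj}=c_j,\qquad T_{ij}=-q_ic_{i-1}\cdots c_{j+1}q_j\quad(i>j).
$$
Unitarity at $z=1$ gives $T^\dagger T=I-vv^\dagger$, where $v_j=q_jc_{j+1}\cdots c_n$. Every vector $v$ with positive entries and $\|v\|<1$ arises in this way, by taking $q_j^2=v_j^2/(1-\sum_{k>j}v_k^2)$.

**Proposition 1.** *Let $F^\dagger F=I-vv^\dagger$, where $v\in\mathbf C^n$ has nonzero entries and $\|v\|<1$. For the ladder determined by $(|v_j|)$, we have $\tilde\gamma^2\le\lambda_{\max}P(F)$, and $\gamma_\circ^2$ is the smallest $t>0$ such that*
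$$
\sum_{j=1}^n\frac{|v_j|^2}{1-f_j(t)^2}\le1 .
\tag{7}
$$
*In particular,*
$$
\gamma_\circ\ge\frac12\sum_{j=1}^n|v_j|^2\sqrt{\sigma_j},\qquad
\gamma_\circ\ge\frac{\sum_{j<n}|v_j|^2\sqrt{\sigma_j}}{2(1-|v_n|^2)} .
\tag{8}
$$

*Proof:* Conjugating $F$ by a diagonal unitary makes $v$ positive and preserves the eigenvalues of $P(F)$. Now apply Theorem 3, noting that $vv^\dagger\le I-\Lambda(t)^2$ fails for $t=0$ and is equivalent to (7) for $t>0$.

We have $\sqrt{\sigma_j}\,(1-f_j(t)^2)\le2\sqrt{\sigma_j}\,a(\sigma_j,t)\le2\sqrt t$. Using this in every term of (7) gives the first bound in (8). Using $1-f_n^2\le1$ in the last term instead gives the second. $\Box$

**Proposition 2.** *Let $n\ge1$, $\varepsilon\in(0,1)$ and $t,\nu>0$. There is an $n$-mode ladder system satisfying Assumptions 1 and 2 with*
$$
\tilde\gamma^2\le t+\nu,\qquad\gamma_\circ^2\ge n^2t-\nu .
$$
*For $t=2$, the statement also holds with $n^2$ replaced by $(n-1)^2/(1-\varepsilon)^4$.*

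*Proof:* Fix $0<\eta<\min\{\varepsilon,t/2\}$. For $\delta\in(0,1)$ put
$$
a_j=\eta\delta^{n-j},\qquad\sigma_j=\frac{t-2a_j}{a_j^2}.
$$
The $\sigma_j$ decrease with $j$, and $a(\sigma_j,t)=a_j$.

Let $F$ be the signal block of an auxiliary ladder without cavities, traversed in the *reverse* order $n,\dots,1$, with $c_j=1-a_j$. Then $F$ is upper triangular with diagonal entries $1-a_j$, and
$$
F^\dagger F=I-vv^\dagger,\qquad v_j=\sqrt{2a_j-a_j^2}\,\prod_{k<j}(1-a_k).
$$
Here $\|v\|<1$ because $F$ is invertible. For $i<j$ we have $|F_{ij}|\le2\sqrt{a_ia_j}\le2\sqrt\delta$ and
$$
|F_{ij}|\sqrt{\sigma_j}\le2\sqrt{ta_i/a_j}\le2\sqrt{t\delta}.
$$
Since $a_j\sqrt{\sigma_j}\le\sqrt t$, it follows that
$$
P(F)=tI+O(\sqrt\delta).
\tag{9}
$$
Also, as $\delta\to0$,
$$
v_j^2\sqrt{\sigma_j}\to2\sqrt t\quad(j<n),\qquad v_n^2\sqrt{\sigma_n}\to(2-\eta)\sqrt{t-2\eta},\qquad1-v_n^2\to(1-\eta)^2 .
\tag{10}
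$$

Take the ladder of Proposition 1 for this $v$. By (9), $\tilde\gamma^2\le t+O(\sqrt\delta)$. The number $\sigma_n$ does not depend on $\delta$, and $t=\sigma_n\eta^2+2\eta<\sigma_n\varepsilon^2+2\varepsilon$. So Assumption 2 holds for small $\delta$.

The first bound in (8), with (10) and $\eta$ small, proves the first claim. The second bound, with $t=2$ and $\eta$ close to $\varepsilon$, proves the second. $\Box$

For a numerical instance, take $\sigma_1=10^8$ and $\sigma_2=10^4$. Use the reverse ladder with $c_1=0.9999$ and $c_2=0.99$. Then
$$
P(F)\approx\begin{bmatrix}1.0400&0.2015\\0.2015&1.0200\end{bmatrix},\qquad v_1^2=1.9999\cdot10^{-4},\qquad v_2^2\approx0.019896 .
$$
The resulting channel has two beamsplitters and one cavity. The semidefinite program returns less than $1.24$ on every grid, whereas (8) shows that every causal passive equalizer has error above $3.97$.

In the first claim of Proposition 2, $m\le n-1$ and $\sigma_n\to\infty$ as $\eta\to0$. Hence the factor $(m+1)^2$ in the vacuum case of Theorem 2 is also optimal.

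### 5.2 A ladder with prescribed dynamic range

The next construction compresses the operator $-d/dx$ on a half-line, which underlies Lions's counterexample [7], to a band of wave numbers.

**Proposition 3.** *Let $\kappa>1$, $\varepsilon\in(0,1)$ and $t,\nu>0$. There is a ladder system of dynamic range at most $\kappa$, satisfying Assumptions 1 and 2, with*
$$
\tilde\gamma^2\le t+\nu,\qquad\gamma_\circ^2\ge\Big(\frac{\ln\kappa}{2\pi}\Big)^2t-\nu .
$$

*Proof:* Take a partition $1=\xi_0<\dots<\xi_n=\sqrt\kappa$, and put $D=\operatorname{diag}(\xi_1,\dots,\xi_n)$. For $x\ge0$ define
$$
\psi_j(x)=\sqrt{\frac2{\pi(\xi_j-\xi_{j-1})}}\int_{\xi_{j-1}}^{\xi_j}\cos\xi x\,d\xi .
$$
The cosine and sine transforms are unitary on $L^2(0,\infty)$. Hence the $\psi_j$ are orthonormal, and their derivatives are orthogonal with $\|\psi_j'\|_2\le\xi_j$.

Let $B_{jk}=-\int_0^\infty\psi_j\psi_k'$. Bessel's inequality and integration by parts give
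$$
\|BD^{-1}\|\le1,\qquad B+B^\dagger=hh^\dagger,\qquad h_j^2=\psi_j(0)^2=\frac2\pi(\xi_j-\xi_{j-1}).
$$

For $\delta>0$ put $\Sigma=t(\delta D)^{-2}$. Its entries decrease, and its dynamic range is at most $\sigma_1/\sigma_n\le\kappa$. The matrix $C=(I+\frac\delta2B)^{-1}$ is a contraction. Define
$$
F=(I-\tfrac\delta2B)C=I-\delta CB .
$$
Then $F^\dagger F=I-vv^\dagger$ with $v=\sqrt\delta\,C^\dagger h$. Moreover, $\|(I-F)\Sigma^{1/2}\|\le\sqrt t$, so $P(F)\le(t+O(\delta))I$.

For small $\delta$, Proposition 1 applies, and Assumption 2 holds because $\sigma_n\to\infty$. By (8),
$$
\liminf_{\delta\to0}\gamma_\circ\ge\frac{\sqrt t}\pi\sum_{j=1}^n\frac{\xi_j-\xi_{j-1}}{\xi_j}.
$$
The sum tends to $\frac12\ln\kappa$ as the partition is refined. $\Box$

The matrices $B$ also show that the coefficient in Lemma 2 is optimal. Indeed, $\lambda_{\max}(D^{-1/2}(\operatorname{Re}B)D^{-1/2})=\frac12h^\dagger D^{-1}h$ tends to $\pi^{-1}\ln\sqrt\kappa$.

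### 5.3 A channel with a lossy band and a noisy band

It remains to show that the additive term in Theorem 1 is necessary. We place the ladder's loss on one half of the frequency axis and thermal noise on the other. The relaxation pays only the larger of the two errors, whereas a causal filter must pay their sum.

**Proposition 4.** *Let $n\ge1$, $\varepsilon\in(0,1)$, $t\in(0,1]$ and $\nu>0$. There is an $n$-mode system satisfying Assumptions 1 and 2 with*
$$
\tilde\gamma^2\le t+\nu,\qquad\gamma_\circ^2\ge(n^2+1)t-\nu .
$$

*Proof:* Take $\Sigma$, $F$ and $v$ from the proof of Proposition 2, with parameters $\eta,\delta$ to be chosen at the end.

*The channel.* Let $\Omega$ be the upper half of the unit circle, and let $\chi_k$, $k\ge2$, be the Fejér means of its indicator function. They are trigonometric polynomials with $0<\chi_k<1$, and $\chi_k\to1_\Omega$ almost everywhere. Put
$$
Z_k=Z^k,\qquad Y_k=Z_k(I-\chi_kvv^\dagger)Z_k^\dagger .
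$$
A rational matrix function that is finite and positive definite on the unit circle equals $S^\dagger S$ there, for some stable $S$ with stable inverse [10]. Choose such factors, a scalar $g_k$ and a matrix $S_k$, with
$$
|g_k|^2=\Big(1+\frac{1-\chi_k}k\Big)^{-1},\qquad S_k^\dagger S_k=\Big(1-\frac1k\Big)Y_k .
$$
Both have $H_\infty$ norm below one, so both are blocks of passive systems. Pass the signal first through $g_kI$, with environment intensity $ktI$, and then through $S_k$, with a vacuum environment.

The cascade has the minimum phase block $G=g_kS_k$. Its noise matrix is $N=kt(1-|g_k|^2)S_kS_k^\dagger=t(1-\chi_k)GG^\dagger$. Thus
$$
\Big(1-\frac1k\Big)^2Y_k\le G^\dagger G\le Y_k,\qquad P_e=P(HG)+t(1-\chi_k)(HG)(HG)^\dagger .
\tag{11}
$$

*The relaxed value.* At each frequency, choose $H$ so that
$$
HG=\Big(1-\frac1k\Big)Z_k\big(\chi_kF+(1-\chi_k)I\big)Z_k^\dagger .
$$
Convexity of $X\mapsto X^\dagger X$ and (11) show that $H$ is a contraction. Convexity of $P$, the identity $P(I)=0$ and (9) then give
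$$
\limsup_{k\to\infty}\tilde\gamma^2\le t+O(\sqrt\delta).
$$
As in Proposition 2, Assumption 2 holds for small $\delta$ and large $k$.

*The causal value.* Fix $t<\tau<(n^2+1)t$. Suppose that, for infinitely many $k$, a stable contraction $H_k$ achieves $P_e\le\tau I$. On the unit circle put $E^{(k)}=I-Z_k^\dagger H_kGZ_k$. The upper bound on $G^\dagger G$ in (11) gives
$$
2\operatorname{Re}E^{(k)}\ge\chi_kvv^\dagger .
\tag{12}
$$
The diagonal entries of $Z_k^\dagger P_eZ_k\le\tau I$ give, for all $i,j$,
$$
\sigma_j|E^{(k)}_{ij}|^2\le\tau,\qquad\sigma_j|E^{(k)}_{jj}|^2\le\tau-t(1-\chi_k).
\tag{13}
$$
The second inequality uses $2\operatorname{Re}e+c|1-e|^2\ge c$, valid for $\operatorname{Re}e\ge0$ and $0\le c\le1$.

The $E^{(k)}$ are uniformly bounded, so a subsequence converges weakly in $L^2$ to a bounded function $E$. The $(i,j)$ entry of $E^{(k)}$ is $z^{k(j-i)}$ times a function analytic in the disk. Hence $E$ is lower triangular, and its diagonal entries belong to $H_\infty$.

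Inequalities (12) and (13) pass to the limit almost everywhere, with $1_\Omega$ in place of $\chi_k$. To see this, integrate them over an arbitrary measurable set and use weak convergence and weak lower semicontinuity of the norm.

Consider the bounded analytic function $\varphi=\sum_j\sqrt{\sigma_j}E_{jj}$. Outside $\Omega$, (13) gives
$$
\operatorname{Re}\varphi\le\beta_2:=n\sqrt{\tau-t}.
$$
On $\Omega$, evaluate (12) on the vector with entries $\sigma_j^{1/4}$ and bound the entries below the diagonal by (13). This gives
$$
\operatorname{Re}\varphi\ge\beta_1:=\frac12\Big(\sum_j\sigma_j^{1/4}v_j\Big)^2-\sqrt\tau\sum_{i>j}\Big(\frac{\sigma_i}{\sigma_j}\Big)^{1/4}.
$$
For $0<x<1$, the conjugate Poisson formula yields
$$
\begin{aligned}
\operatorname{Im}\varphi(0)-\operatorname{Im}\varphi(x)
&=\frac1\pi\int_0^\pi\frac{x\sin\theta\;\operatorname{Re}[\varphi(e^{i\theta})-\varphi(e^{-i\theta})]}{1-2x\cos\theta+x^2}\,d\theta\\
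&\ge\frac{\beta_1-\beta_2}\pi\ln\frac{1+x}{1-x}.
\end{aligned}
$$
Since $\varphi$ is bounded, we must have $\beta_1\le\beta_2$.

However, $\sigma_i/\sigma_j\to0$ for $i>j$ as $\delta\to0$. By (10), $\beta_1\to n^2\sqrt t$ when first $\delta\to0$ and then $\eta\to0$. On the other hand, $\beta_2<n^2\sqrt t$. Choosing $\eta$ and then $\delta$ sufficiently small gives a contradiction. For these parameters, $\gamma_\circ^2\ge\tau$ for all large $k$. Since $\tau$ can be taken arbitrarily close to $(n^2+1)t$, the proof is complete. $\Box$

### 5.4 The worst-case ratios

We can now answer Problem 1.

**Theorem 4.** *For all $n\ge1$, $\kappa\ge1$ and $\varepsilon\in(0,1)$,*
$$
\begin{aligned}
n^2+1&\le\rho(n,\varepsilon)\le1+\frac{n^2}{(1-\varepsilon)^4},\\
\max\Big\{n^2,\frac{(n-1)^2}{(1-\varepsilon)^4}\Big\}&\le\rho_0(n,\varepsilon)\le\frac{n^2}{(1-\varepsilon)^4},\\
\Big(\frac{\ln\kappa}{2\pi}\Big)^2&\le\hat\rho(\kappa,\varepsilon)\le1+\frac1{(1-\varepsilon)^4}\Big(3+\frac{\ln\kappa}{2\pi}\Big)^2 .
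\end{aligned}
$$
*These bounds, except for the lower bound $(n-1)^2/(1-\varepsilon)^4$, also hold when Assumption 2 is replaced by the stronger condition $\tilde\gamma^2\le2\varepsilon$.*

*Proof:* The upper bounds follow from Theorem 1, since $r\le n$. The lower bounds follow from Propositions 2–4 by letting $\nu\to0$; the case $\kappa=1$ is trivial. For the last statement, take $t<\min\{1,2\varepsilon\}$ in those propositions. $\Box$

The same argument applies to systems of any dimension with at most $r$ distinct intensities, and gives the limiting ratio $r^2+1$ as $\varepsilon\to0$. For equal intensities this ratio is $2$.

**Remark 2.** The loss comes from imposing causality and passivity together. Under Assumptions 1 and 2, let $V$ be a stable spectral factor with $VV^\dagger=(G^\dagger G)^{-1}-I$, and let $b^\#$ be the creation operators of an independent vacuum field. The causal amplified field $\hat u=G^{-1}y+Vb^\#$ obeys the canonical commutation relations. Its error PSD, defined as in [1], is $G^{-1}(I-GG^\dagger+N)G^{-\dagger}$. In the notation of the proof of Theorem 1, $G^{-1}=F^{-1}H_\omega$ and $I-FF^\dagger\le P(F)$. Hence this PSD is at most
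$$
F^{-1}P_e(i\omega,H_\omega)F^{-\dagger}\le\frac{\tilde\gamma^2}{(1-\varepsilon)^2}I,
$$
whatever the number of modes.

## 6 Conclusions

For square minimum phase channels, we have determined the worst-case accuracy of the semidefinite relaxation of [1] in the limit of small error. The optimal causal passive error can exceed the relaxed value by a factor of $n^2+1$, and by no more. On the ladder channels, a factor approaching $n^2$ persists for every frequency grid and every choice of the interpolation parameter.

Under Assumptions 1 and 2 with $\varepsilon$ fixed, a large gap requires many distinct signal intensities, many oscillators and a wide dynamic range, all at once. If any one of these is bounded, the channel inverse with a constant weight is within a constant factor of optimal.

For fixed $\varepsilon$ our explicit upper and lower bounds do not coincide. Corollary 1 gives the exact worst case in a vacuum environment, and its thermal counterpart remains open. Channels with more received modes than signal modes, which are allowed in [2, 3], are not covered here.
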